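# Gated Recurrent Networks Inherit the Long Range Dependence of Their Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Belletti, Beutel, Jain and Chi argued that the context of an LSTM or a GRU is Short Range Dependent (SRD) when its recurrent matrix has spectral radius below one. We replace this sufficient condition by an asymptotic formula for the autocovariance of the state. For nondegenerate Gaussian inputs the formula holds for almost all weights, with no stability assumption. Every SRD input then gives an SRD state. An input with Long Range Dependence (LRD) passes its exact memory exponent to every coordinate of the state of almost every network. When gradients vanish, the formula also covers token sequences emitted by a latent Gaussian process. It yields a necessary and sufficient condition for short memory, and it shows that block diagonal factorization leaves the exponent unchanged.

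## Introduction

A Recurrent Neural Network (RNN) summarizes an input sequence in a state that evolves as

$$z_t=\Phi_\theta(z_{t-1},x_t).$$

The decay of the autocovariance $\gamma_z(n)$ of this state measures its memory. Theorem 1.1 of Belletti et al. [1] states that the context of an LSTM [2] or a GRU [3] has summable correlations if the recurrent matrix has spectral radius below one, under additional assumptions of rank, boundedness and variance. The theorem says nothing about larger weights and gives no lower bound. It also places no restriction on the memory of the input, and Section 3 shows that such a restriction is needed.

We prove that, at long lags, the network enters $\gamma_z$ through a single function. Let $m(\mu)$ be the steady state mean of $z_t$ when a Gaussian input has mean $\mu$. If the input autocovariance behaves like $\Gamma n^{-\alpha}$, then

$$\gamma_z(n)=\big(Dm\,\Gamma\,Dm^T+o(1)\big)\,n^{-\alpha}.$$

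For LRD inputs we also prove that every diagonal entry of the leading coefficient is positive for almost all weights. Thus a typical gated network neither creates long memory nor removes it, whatever its spectral radius.

### Contributions and organization of the paper

1. **The exact memory of gated RNNs:** Section 1 expands $\gamma_z$ to every order and proves that the first term is generically nonzero. The main result is Theorem 1.1.
2. **Consequences for factorization:** Section 2 applies the theorem to the block diagonal architectures of [1].
3. **Necessity of assumptions:** Section 3 gives two one-unit examples. The first satisfies the assumptions of [1, Theorem 1.1] and is not SRD.

### Related work

Zhao et al. [4] give conditions for geometric ergodicity of RNNs and LSTMs driven by their own noisy output. Their analysis excludes exogenous inputs, whose memory would be confounded with that of the network. Greaves-Tunnell and Harchaoui [5] test empirically whether RNN states are LRD. Miller and Hardt [6] and Song [7] bound the influence of old inputs under uniform contraction. Livi and Bianchi [8] compute autocorrelations for constant gates, uncoupled units and independent inputs. The theory of Markov chains in random environments [9, 10] allows dependent inputs and provides ergodicity and upper bounds on mixing coefficients. To our knowledge, none of these works determines the covariance asymptotics of a gated network with an LRD input.

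Our expansion extends to recurrent networks the Hermite expansion for instantaneous functions of a Gaussian process [11]. Reading the rank from derivatives of a shifted mean goes back to Ho and Hsing [12]. Bai and Taqqu [13] used analyticity to show that a shift generically makes the rank equal to one. Here analyticity requires a new argument, because the state depends on the whole past and our bound on forgetting is only a stretched exponential.

The auxiliary tools are classical. Forgetting in noisy networks appears in Maass and Sontag [14]. We derive a minorization from accessibility as in [15, Chapter 7]; see [16] for accessibility of ungated networks. The weighted seminorm in Lemma 1.3 is that of Hairer and Mattingly [17], and the Gaussian interpolation in Proposition 1.2 can be found in [18].

## 1 LONG RANGE DEPENDENCE OF THE STATE

We first fix the networks and the inputs. We then bound the response of the state to old inputs, expand its autocovariance, and show that the leading term rarely vanishes.

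Throughout, $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|_q$ is the $L^q$ norm. A sequence is *rapid* if it is $O(n^{-A})$ for every $A$. The positive constants $C,\delta$ and the rapid sequence $\kappa\ge0$ may change from line to line. They may depend on the network, the input law and the order of a derivative. They do not depend on the starting time $-T$, and they are locally uniform in the offset $\mu$ introduced below.

### 1.1 LSTMs and GRUs as dynamical systems

Inputs lie in $\mathbb R^d$ and there are $N$ units, with $d,N\ge1$ arbitrary. Each gate $a\in\{f,i,o,r,u\}$ has the form $a_t=\sigma(W^ax_t+U^ah_{t-1}+b^a)$, where $\sigma$ is the logistic function. The LSTM has state $z=(c,h)\in Z=\mathbb R^N\times[-1,1]^N$, with

$$\tilde c_t=\tanh(Wx_t+Uh_{t-1}+b),\qquad c_t=f_t\odot c_{t-1}+i_t\odot\tilde c_t,\qquad h_t=o_t\odot\tanh c_t .$$

The GRU has state $z=h\in Z=[-1,1]^N$, with

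$$\tilde h_t=\tanh\big(Wx_t+U(r_t\odot h_{t-1})+b\big),\qquad h_t=(1-u_t)\odot h_{t-1}+u_t\odot\tilde h_t .$$

The vector $\theta$ collects all weights and biases. Put $V(z)=\sum_j|c^j|$ for the LSTM and $V=0$ for the GRU. We will repeatedly use two facts: the recurrent part of every preactivation is bounded, and

$$V(z_t)\le V(z_{t-1})+N. \tag{1}$$

### 1.2 Inputs and their memory

**Definition 1.1** *SRD and LRD: An autocovariance $\gamma$ is SRD if $\sum_n|\gamma(n)|<\infty$. It is LRD with exponent $\alpha\in(0,1)$ and direction $v\neq0$ if it has a spectral density $S$ and*

$$\frac{\gamma(n)}{\rho(n)}\to\Gamma\quad(n\to+\infty),\qquad \Gamma+\Gamma^T\succeq vv^T,\qquad S(\omega)\succeq\frac{\rho(1/|\omega|)}{|\omega|}\,vv^T\quad(0<|\omega|\le\pi),$$

*for a matrix $\Gamma$ and a continuous function $\rho>0$ on $(0,\infty)$ that varies regularly at infinity with index $-\alpha$.*

For a stationary process with nonzero variances, this notion of SRD is the one in [1]. The LRD condition combines the usual time domain and frequency domain conditions [19], and asks for long memory in one direction only. It holds for long memory fractional Gaussian noise and invertible ARFIMA processes, and for invertible linear mixtures of independent processes of these types.

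**Definition 1.2** *Latent Gaussian input: Let $(g_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process in $\mathbb R^p$, with $\gamma(n)=E[g_0g_n^T]$ and*

$$\lambda_n:=1+\sum_{|k|\le n}|\gamma(k)|=o(n/\log n). \tag{2}$$

*Given $g$, the inputs $x_t$ are independent with laws $Q(\mu+g_t)$. Here $\mu\in\mathbb R^p$ is an offset, and $y\mapsto Q(y)$ is smooth in total variation norm, with bounded derivatives of every order.*

Condition (2) holds whenever $\sum|\gamma(n)|^r<\infty$ for some $r\geq1$, so it covers both cases of Definition 1.1.

One example is $Q(y)=\mathcal N(y,\eta^2I)$. It produces every stationary Gaussian input that satisfies (2) and has spectral density bounded below by a positive multiple of $I$. Indeed, for small $\eta$, subtracting white noise of variance $\eta^2$ leaves at least half of the spectral density and changes no covariance at a nonzero lag. Another example draws a token from a finite dictionary, with softmax probabilities whose logits are affine in $y$, and returns its embedding.

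Given $g$, the state is a Markov chain with kernels $P_{\mu+g_t}$, where

$$P_y\varphi(z)=\int\varphi(\Phi_\theta(z,x))\,Q(y)(dx).$$

**Definition 1.3** *Admissible weights: An LSTM or GRU is admissible if there is an integer $\ell$ with the following property. For all $\eta,K,L>0$ there are $\varepsilon>0$ and a probability measure $\nu$ such that, with $Q(y)=\mathcal N(y,\eta^2I)$,*

$$P_{y_1}\cdots P_{y_\ell}(z,\cdot)\ge\varepsilon\nu\qquad\text{whenever } V(z)\le L\text{ and }\max_t|y_t|\le K .$$

Lemma 1.2 shows that almost every network is admissible. From now on we work in either of two regimes.

* **(G) Gaussian inputs, no stability assumption.** Here $Q(y)=\mathcal N(y,\eta^2I)$, and the network is an admissible LSTM or GRU.
* **(V) Vanishing gradients.** The laws $Q(y)$ are carried by a set $X$, and $Z\ni0$ is a compact set invariant under all inputs in $X$. For every input sequence in $X$, the map $z_0\mapsto z_n$ is $Ce^{-\delta n}$-Lipschitz on $Z$. The architecture is arbitrary, and we set $V=0$.

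We start the network from $z_{-T}=0$. Its *mean response* and steady state autocovariance are

$$m(\mu)=\lim_{T\to\infty}E z_0,\qquad \gamma_z(n)=\lim_{T\to\infty}\operatorname{Cov}(z_0,z_n).$$

Both limits are shown to exist below. We call the state SRD if $\gamma_z$ is SRD.

### 1.3 Forgetting given the latent process

**Lemma 1.1** *Large windows are rare: For $M$ large enough,*

$$\Pr\Big(\sum_{t=1}^n|\mu+g_t|^2>Mn\Big)\le e^{-n/(2\lambda_n)}.$$

*Moreover, $\|V(z_t)\|_q$ is bounded uniformly in $t$ and $T$ for each $q<\infty$.*

**Proof 1.1** The covariance matrix of $(g_1,\dots,g_n)$ has norm at most $\lambda_n$. The norm of this vector is therefore a $\sqrt{\lambda_n}$-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt{n\operatorname{tr}\gamma(0)}$. By Gaussian concentration it exceeds its mean by $\sqrt n$ with probability at most $e^{-n/(2\lambda_n)}$. This proves the first claim.

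The second claim only concerns the LSTM in regime (G). There,

$$|c_t^j|\le Y_t^j:=\sum_{k\ge0}\ \prod_{l=0}^{k-1}\sigma\big((W^fx_{t-l})_j+C\big). \tag{3}$$

Apply the first claim to the Gaussian process $x$. Except with probability $e^{-\delta k/\lambda_k}$, at least half of the inputs in the $k$-th product have norm at most $\sqrt{2M}$, and the product is then at most $e^{-\delta k}$. It is always at most $1$. By (2), the $L^q$ norms of the products are summable. ■

**Lemma 1.2** *Almost every network is admissible: For both architectures and all $d,N$, the admissible weights contain an open set $\Theta$ with Lebesgue null complement. In addition, every GRU whose matrix $W$ has rank $N$ is admissible.*

**Proof 1.2** We first show that it suffices to find a state $z^*$ with two properties.

* *(Reset)* For each neighborhood $O$ of $z^*$ there is $k_0$ such that, for every $L$, some input word of length $k_0$ sends $\{V\le L\}$ into $O$.
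* *(Rank)* For some $k$, the map $(x_1,\dots,x_k)\mapsto z_k$ with $z_0=z^*$ has a surjective differential at some point.

Assume both. Split the input coordinates at the point in (Rank) as $(x',x'')$, with $\partial z_k/\partial x'$ invertible. Apply the inverse function theorem to $(z_0,x'',x')\mapsto(z_0,x'',z_k)$. It gives bounded open sets $O\ni z^*$ and $O''$ and a ball $B$ such that, for $(z_0,x'')\in O\times O''$, the map $x'\mapsto z_k$ sends a subset of a fixed bounded set diffeomorphically onto $B$, with uniformly bounded Jacobian.

Gaussian densities with bounded means are uniformly positive on bounded sets. Hence, for $z_0\in O$, the law of $z_k$ dominates a fixed multiple of Lebesgue measure on $B$. By compactness of $\{V\le L\}$, all words near the reset word also send this set into $O$, and these words have probability bounded below. The network is therefore admissible with $\ell=k_0+k$.

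*Reset for generic weights.* Suppose that no input matrix has a zero in its first column. Feed $-Re_1$ and then $Re_1$, and let $R\to\infty$. All gates and candidates saturate, uniformly in the state. For each unit, one of the two steps has $f\to0$ in the LSTM, or $u\to1$ in the GRU, and that step erases the old value. The final state thus converges, uniformly on $\{V\le L\}$, to a point $z^*$ that does not depend on the initial state. For the GRU, $z^*\in\{\pm1\}^N$. For the LSTM, $c^{*}_j\in\{-1,0,1\}$ and $h^{*}_j\in\{0,\tanh c^{*}_j\}$. These finite sets do not depend on $\theta$.

*Rank for generic weights.* Fix a point $z^*$ of the finite set. At a fixed input word, each minor of the differential is real analytic in $\theta$. If it is nonzero for one $\theta$, its zero set is closed and null. It therefore suffices to exhibit one network satisfying (Rank) at $z^*$.

Take inputs $x_t=s_te_1$ and distinct numbers $a_j\in(0,1)$. For the GRU, choose weights giving

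$$h^j_t=a_jh^j_{t-1}+(1-a_j)\tanh s_t .$$

The $N$-step Jacobian at $s=0$ is a Vandermonde matrix with rescaled rows, so it is invertible. For the LSTM, choose weights giving

$$c^j_t=a_jc^j_{t-1}+\tfrac12\tanh s_t,\qquad h^j_t=\sigma(\beta_jh^j_{t-1})\tanh c^j_t,\qquad 0<\beta_j<1 .$$

With $s_t\equiv1$, the state converges to a fixed point $(\bar c,\bar h)$ with $\bar c_j>0$. Put $q_j=\beta_j\sigma'(\beta_j\bar h_j)\tanh\bar c_j\in(0,\beta_j/4)$. Choosing the $\beta_j$ successively small makes the $2N$ numbers $a_j,q_j$ distinct.

Consider the derivatives of $c_k^j$ and $h_k^j$ with respect to $s_{k-l}$, for $0\le l<2N$. As $k\to\infty$, these rows converge to nonzero multiples of $(a_j^{l})_l$ and $(a_j^{l+1}-q_j^{l+1})_l$. The limiting rows are independent by the Vandermonde determinant, so (Rank) holds for large $k$. This proves the first statement.

*GRUs with $\operatorname{rank}W=N$.* Choose $e$ orthogonal to no nonzero row of $W$ or $W^u$. Feed $-Re$ once and then $Re$ for $k'$ steps. As $R\to\infty$, a unit with a nonzero row of $W^u$ tends to $\operatorname{sign}((We)_j(W^ue)_j)$. Every other unit has its update gate bounded below by a constant $\delta>0$, and ends within $2(1-\delta)^{k'}+o(1)$ of $\operatorname{sign}(We)_j$. This gives (Reset).

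One step from $z^*$ leads to some $h\in(-1,1)^N$. Let $W^+$ be a right inverse of $W$. For large $R$, the $j$-th coordinate of

$$\Phi_\theta(h,W^+y)-h=u\odot(\tilde h-h),\qquad y\in[-R,R]^N,$$

is positive on the face $y_j=R$ and negative on the face $y_j=-R$. These signs persist after subtracting any small vector. By the Poincaré–Miranda theorem, a continuous map with these boundary signs has a zero. The image of $\Phi_\theta(h,\cdot)$ therefore contains a ball, and Sard's theorem gives (Rank). ■

In regime (V), let $[\varphi]$ be the Lipschitz constant of $\varphi$. In regime (G), let

$$[\varphi]=\sup_{z,z'}\frac{|\varphi(z)-\varphi(z')|}{1+V(z)+V(z')} .$$

The coordinate functions have finite seminorm in both regimes.

**Lemma 1.3** *Operator bounds:*

*(a) If $D^k$ is a partial derivative in $y$ of order $k\ge1$, then $[D^kP_y\varphi]\le C[\varphi]$ and $|D^kP_y\varphi(z)|\le C[\varphi](1+V(z))$.*

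*(b) For every $M$ there are $C,\delta$ such that $[P_{y_1}\cdots P_{y_n}\varphi]\le w_n[\varphi]$, where*

$$w_n=Ce^{-\delta n}+C(1+n)\,\mathbf 1\Big\{\sum_{t=1}^n|y_t|^2>Mn\Big\}.$$

*For $y_t=\mu+g_t$ and $M$ as in Lemma 1.1, this gives the rapid bound*

$$\|w_n\|_4\le C(1+n)e^{-\delta n/\lambda_n}. \tag{4}$$

**Proof 1.3** The signed measure $D^kQ(y)$ has bounded variation and total mass zero, so

$$D^kP_y\varphi(z)=\int\big(\varphi(\Phi_\theta(z,x))-\varphi(0)\big)\,D^kQ(y)(dx).$$

Part (a) follows from (1) in regime (G), and from compactness and the one-step Lipschitz bound in regime (V). Part (b) is immediate in regime (V).

Consider (b) in regime (G). By (1), the factor $1+2Nn$ is always valid. We may thus assume $\sum|y_t|^2\le Mn$. Cut time into blocks of length $\ell$, and call a block good if all its $y_t$ satisfy $|y_t|\le K:=\sqrt{2\ell M}$. At most $n/(2\ell)$ blocks are bad, and at least $n/(2\ell)-1$ are good.

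For $|y|\le K$, each forget gate has conditional mean at most some $a<1$, so $P_yV\le aV+N$. For the GRU this holds with any $a\in(0,1)$. Put $B=2\ell N$ and $L=5B/(1-a)$. Take $\varepsilon$ from Definition 1.3, and set $\beta=\min\{1/L,\ \varepsilon/(5B)\}$. Write $s=V(z)+V(z')$, and let $[\cdot]_\beta$ be the equivalent seminorm with denominator $1+\beta s$.

Let $P$ be the kernel of a block and suppose $[\varphi]_\beta\le1$. Every block, including an incomplete one, satisfies

$$|P\varphi(z)-P\varphi(z')|\le1+\beta(s+B)\le(1+\beta B)(1+\beta s).$$

For a good block with $s>L$, the left side is at most $1+\beta(as+B)$. Moreover,

$$(1-a)s=5Bs/L\ge3B+2B\beta s .$$

For a good block with $s\le L$, we can couple the two transitions to agree with probability at least $\varepsilon$. The left side is then at most $1-\varepsilon+\beta(s+B)\le1+\beta s-4\beta B$, and $\beta s\le1$. In both cases it is at most $(1-2\beta B)(1+\beta s)$.

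Since $(1-2\beta B)(1+\beta B)<1$, multiplying over blocks proves (b). Lemma 1.1 and $\lambda_n\ge1$ give (4), which is rapid by (2). ■

### 1.4 Expansion of the autocovariance

#### 1.4.1 Response to old values of the latent process

Fix a coordinate $\varphi(z)=z^j$ and define

$$H_T(y_0,y_1,\dots)=P_{y_{T-1}}\cdots P_{y_0}\varphi(0).$$

For each $T$, this function is smooth, and it and its derivatives are bounded. Unless stated otherwise it is evaluated at $y_i=\mu+g_{-i}$, where it equals $E[z_0^j\mid g]$. For a list of lags $I=(i_1,\dots,i_k)\in\{0,1,\dots\}^k$, let $D_IH_T\in(\mathbb R^p)^{\otimes k}$ be its derivative in $y_{i_1},\dots,y_{i_k}$.

**Proposition 1.1** *Response kernels decay rapidly: For each $k\ge1$ and all lists $I$ of length $k$,*

$$\|D_IH_T\|_2\le\kappa(\max I),\qquad \|D_I(H_{T+1}-H_T)\|_2\le\kappa(T). \tag{5}$$

*Furthermore,*

$$\|H_{T+1}-H_T\|_2\le C(1+T)e^{-\delta T/\lambda_T}. \tag{6}$$

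*The limits $m$ and $\gamma_z$ exist, $m$ is smooth, and*

$$D^km^j(\mu)=\lim_{T\to\infty}\sum_IE\,D_IH_T. \tag{7}$$

**Proof 1.4** Let $\psi$ be obtained by applying to $\varphi$ a product of $n$ consecutive kernels, at most $k$ of which are differentiated. The other kernels form at most $k+1$ runs, and the longest has length at least $(n-k)/(k+1)$. Bound that run by (4), every other run by $C(1+n)$, and the differentiated kernels by Lemma 1.3(a). This gives

$$\big\|[\psi]\big\|_4\le\kappa(n). \tag{8}$$

Let $i=\max I$. If $i\ge T$, then $D_IH_T=0$. Otherwise, let $\psi$ be the function produced by the factors of $D_IH_T$ at lags below $i$. The factor at lag $i$ is differentiated, and those at larger lags are Markov kernels. By Lemma 1.3(a), each component of $D_IH_T$ is bounded in absolute value by

$$C[\psi]\,\big(1+E[V(z_{-i-1})\mid g]\big).$$

Hölder's inequality, (8) and Lemma 1.1 give the first bound in (5). This also gives the second bound when $i\ge T$.

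When $i<T$, each component of $D_I(H_{T+1}-H_T)$ equals $P_{y_T}\psi(0)-\psi(0)$, where $\psi$ involves $T$ kernels. This difference is at most $C[\psi]$ in absolute value, so (8) applies. The same argument without derivatives gives (6) from (4).

The $k$-th derivative of $\mu\mapsto EH_T$ is $\sum_IE\,D_IH_T$. Its increments in $T$ are at most $(T+1)^k\kappa(T)$, locally uniformly in $\mu$. Hence $m$ exists, is smooth and satisfies (7).

Finally, for another coordinate $\varphi'$, we have $E[\varphi(z_0)\varphi'(z_n)]=E\chi(z_0)$ with

$$\chi=\varphi\cdot P_{\mu+g_1}\cdots P_{\mu+g_n}\varphi'.$$

The argument for (6) is conditional on $g$. It therefore proves convergence as $T\to\infty$ for any $g$-dependent test function with uniformly bounded seminorm. In regime (V), $\chi$ is such a function. In regime (G), its bounded truncations are such functions, and the truncation error is uniformly small by $|\chi|\le C(1+n)(1+V)^2$ and Lemma 1.1. Thus $\gamma_z(n)$ exists. ■

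#### 1.4.2 Reduction to the mean response

Define matrices $G_k(n)$ by

$$G_k(n)_{jj'}=\frac1{k!}\big\langle D^km^j(\mu),\ \gamma(n)^{\otimes k}\,D^km^{j'}(\mu)\big\rangle .$$

In particular, $G_1(n)=Dm\,\gamma(n)\,Dm^T$. Write $\Delta(n)=|\gamma(n+1)-\gamma(n)|$.

**Proposition 1.2** *Covariance expansion: For each integer $r\ge1$ and all $n\ge1$,*

$$\Big|\gamma_z(n)-\sum_{k=1}^{r-1}G_k(n)\Big|\le C|\gamma(n)|^r+\kappa(n)+\sum_{l\in\mathbb Z}\kappa(|l|)\,\Delta(n+l). \tag{9}$$

**Proof 1.5** Fix $T$, and put $F(g)=E[z_0^j\mid g]$ and $\tilde F(g)=E[z_n^{j'}\mid g]$. Then

$$\operatorname{Cov}(z^j_0,z^{j'}_n)=E\operatorname{Cov}(z^j_0,z^{j'}_n\mid g)+\operatorname{Cov}(F,\tilde F).$$

By the Markov property and Lemma 1.3(b), the conditional covariance is at most $Cw_nE[(1+V(z_0))^2\mid g]$ in absolute value. Its expectation is bounded by $\kappa(n)$.

Let $g'$ be an independent copy of $g$. For $s\in[0,1]$, set

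$$g^s=sg+\sqrt{1-s^2}\,g',\qquad \Psi(s)=E[F(g)\tilde F(g^s)].$$

Then $\operatorname{Cov}(F,\tilde F)=\Psi(1)-\Psi(0)$. Both $F$ and $\tilde F$ depend on finitely many Gaussian variables and have bounded derivatives. Repeated Gaussian integration by parts gives

$$\Psi^{(k)}(s)=\sum_{I,J}E\Big\langle D_IF(g),\ \Big(\bigotimes_{a=1}^k\gamma(n+i_a-j_a)\Big)D_J\tilde F(g^s)\Big\rangle. \tag{10}$$

Here the lags $I$ are counted back from time $0$, and the lags $J=(j_1,\dots,j_k)$ from time $n$.

Let $e$ be the largest entry of $I$ and $J$. Since $\gamma$ is bounded, telescoping gives

$$\Big|\bigotimes_{a=1}^k\gamma(n+i_a-j_a)-\gamma(n)^{\otimes k}\Big|\le C\sum_{|l|\le e}\Delta(n+l).$$

The process $g^s$ has the law of $g$. By Cauchy–Schwarz and (5), the pair $(I,J)$ therefore carries weight at most $\kappa(\max I)\kappa(\max J)$. These weights are summable, and the total weight of the pairs with $e\ge|l|$ is rapid in $|l|$. Replacing every tensor product in (10) by $\gamma(n)^{\otimes k}$ thus causes an error of at most $\sum_l\kappa(|l|)\Delta(n+l)$, uniformly in $s$ and $T$.

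Taylor's formula gives

$$\Big|\Psi(1)-\Psi(0)-\sum_{k=1}^{r-1}\frac{\Psi^{(k)}(0)}{k!}\Big|\le\frac1{r!}\sup_s|\Psi^{(r)}(s)|.$$

After the replacement, the right side is at most $C|\gamma(n)|^r$. At $s=0$ the two derivatives in (10) are independent. After the replacement, the $k$-th term of the sum therefore converges to $G_k(n)_{jj'}$ by (7). Letting $T\to\infty$ proves (9). ■

### 1.5 The leading term is generically nonzero

A lower bound on $\gamma_z$ requires $Dm\neq0$, and smoothness alone would allow $Dm$ to vanish on an open set. We prove analyticity by comparing two exponents. On a window of length $T$, the forgetting bound (6) has exponent of order at least $1/\rho(T)$. The Gaussian cost of shifting the entire window has exponent of order at most $1/\rho(T)$.

We use Karamata's theorem [20]. If $F>0$ is locally bounded and regularly varying with index $\beta$, then $\int^TF\sim TF(T)/(\beta+1)$ for $\beta>-1$, and $\int_T^\infty F\sim TF(T)/|\beta+1|$ for $\beta<-1$.

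**Proposition 1.3** *Analytic mean response: If $g$ is LRD with direction $v$, then $s\mapsto m(\mu+sv)$ is real analytic on $\mathbb R$.*

**Proof 1.6** Since $\mu$ is arbitrary, it suffices to work near $s=0$. Put $X_T=H_T-H_{T-1}$. This is a bounded function of the window $g_0,\dots,g_{-T+1}$. Karamata's theorem gives $\lambda_T\le CT\rho(T)$, so (6) implies

$$\|X_T\|_2\le CTe^{-\delta/\rho(T)}. \tag{11}$$

For $a_0,\dots,a_{T-1}\in\mathbb R^p$, let $A(\omega)=\sum_t(a_t\cdot v)e^{\mathrm it\omega}$. Parseval's identity expresses $\sum_ta_t\cdot v$ as the inner product of $A$ with $\sum_{t<T}e^{\mathrm it\omega}$, whose modulus is at most $\min(T,\pi/|\omega|)$. By Cauchy–Schwarz,

$$\Big(\sum_ta_t\cdot v\Big)^2\le C\int_{-\pi}^{\pi}|A(\omega)|^2\frac{\rho(1/|\omega|)}{|\omega|}\,d\omega\ \int_{-\pi}^{\pi}\min\Big(T^2,\frac{\pi^2}{\omega^2}\Big)\frac{|\omega|}{\rho(1/|\omega|)}\,d\omega .$$

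The spectral lower bound shows that the first integral is at most $C\operatorname{Var}(\sum_ta_t\cdot g_{-t})$. The second integral equals

$$2\int_{1/\pi}^\infty\frac{\min(T^2,\pi^2u^2)}{u^3\rho(u)}\,du\le\frac C{\rho(T)},$$

by Karamata's theorem on both sides of $u=T/\pi$.

The linear functional $\sum_ta_t\cdot g_{-t}\mapsto\sum_ta_t\cdot v$ is thus well defined, with squared norm at most $C/\rho(T)$. Its Riesz representative is a centered Gaussian variable $\xi_T$, linear in the window, such that

$$E[\xi_Tg_{-t}]=v\quad(0\le t<T),\qquad q_T:=E\xi_T^2\le C/\rho(T).$$

Tilting by $e^{s\xi_T-s^2q_T/2}$ shifts each variable in the window by $sv$. Since $H_0=0$, for real $s$ we obtain

$$m^j(\mu+sv)=\sum_{T\ge1}E\big[X_T\,e^{s\xi_T-s^2q_T/2}\big].$$

Each term is entire in $s$. For complex $s$, the exponential has $L^2$ norm $e^{|s|^2q_T/2}$. By (11), the $T$-th term is bounded by

$$CT\exp\big(-(\delta-C|s|^2)/\rho(T)\big).$$

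Since $1/\rho(T)\ge T^{\alpha/2}$ for large $T$, the series converges uniformly on a complex disc around $0$. ■

It remains to exclude a constant response.

**Lemma 1.4** *Nonconstant mean response: Consider regime (G) and fix $v\ne0$. For admissible $\theta$ outside a finite union of hyperplanes, no coordinate of $s\mapsto m(\mu+sv)$ is constant.*

**Proof 1.7** Fix a unit and omit its index. Let $w$ and $w^a$ be its entries in $Wv$ and $W^av$. Write the input at offset $\mu+Rv$ as $x_t=x_t^\circ+Rv$, with $R\to+\infty$. All estimates below are uniform in large $T$.

*GRU.* Assume $w,w^u\ne0$. Replacing $v$ by $-v$ if necessary, take $w^u>0$. Then $u_0\to1$ and $\tilde h_0\to\operatorname{sign}w$ in probability, so the mean response tends to $\operatorname{sign}w$. On the other hand,

$$1-|h_0|\ge u_0(1-|\tilde h_0|),$$

and the right side is bounded below by a positive function of $x_0$ alone. At each finite offset the mean response therefore has absolute value less than $1$, so it is not constant.

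*LSTM.* Assume that $2|w|,|w^f|,|w^i|,|w^o|$ are nonzero and distinct. Replacing $v$ by $-v$ if necessary, take $w^f<0$. Multiplying this unit's $\tilde c,c,h$ by $\operatorname{sign}w$, we may also take $w>0$. Fix $J\ge2$ with $J|w^f|>|w^i|+|w^o|$, and set

$$\hat c=\sum_{k=0}^{J-1}\Big(\prod_{l=0}^{k-1}f_{-l}\Big)\,i_{-k}\,\tilde c_{-k},\qquad \hat h=o_0\tanh\hat c .$$

Let $\mathcal E$ be the event that $|x^\circ_{-k}|\le R^{2/3}$ for all $0\le k<J$. Its complement has probability at most $Ce^{-\delta R^{4/3}}$. On $\mathcal E$, each preactivation in these steps equals its slope times $R$, up to $O(R^{2/3})$. Thus a gate with slope $w^a$ lies at distance $e^{-|w^a|R+o(R)}$ from its limit, and $1-\tilde c=e^{-2wR+o(R)}$.

We claim that, uniformly on $\mathcal E$, each of $\hat c$ and $\hat h$ has the form

$$\text{constant}\ \pm\ e^{-\zeta R+o(R)}, \tag{12}$$

where the constant, the sign and $\zeta\in(0,|w^i|+|w^o|]$ are deterministic.

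If $w^i<0$, all terms of $\hat c$ are positive and $\hat c=e^{-|w^i|R+o(R)}$. The claim for $\hat h$ follows by multiplication. If $w^i>0$, then

$$\hat c-1=-(1-i_0)-(1+o(1))(1-\tilde c_0)+(1+o(1))f_0 .$$

The three exponential rates are distinct, so one term dominates. In this case, if $w^o<0$, then $\hat h=e^{-|w^o|R+o(R)}$. If $w^o>0$, then

$$\hat h-\tanh1=(\tanh'(1)+o(1))(\hat c-1)-(\tanh1+o(1))(1-o_0),$$

and the two rates are again distinct. This proves the claim.

Since $w^f<0$, the bound (3) computed from $x^\circ$ holds for this unit for every $R\ge0$. On $\mathcal E$, it follows that

$$|h_0-\hat h|\le|c_0-\hat c|\le e^{-J|w^f|R+o(R)}\,Y_{-J}.$$

By Cauchy–Schwarz and (3), the complement of $\mathcal E$ contributes $O(e^{-\delta R^{4/3}})$ to the means. Both errors are negligible compared with the exponential in (12). The mean responses of $c$ and $h$ therefore have the form (12) too, and are not constant. ■

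### 1.6 The memory of the context

**Theorem 1.1** *The state inherits the memory of the input: The following statements hold in regimes (G) and (V). In particular, they hold for Gaussian inputs and almost every LSTM or GRU, of any width and with no bound on its weights.*

*(a) If $g$ is SRD, then the state is SRD.*

*(b) If $\gamma(n)/\rho(n)\to\Gamma$, where $\rho$ varies regularly with negative index, then*

$$\frac{\gamma_z(n)}{\rho(n)}\longrightarrow Dm(\mu)\,\Gamma\,Dm(\mu)^T .$$

*(c) In regime (G), fix an input for which $g$ is LRD. For Lebesgue almost every $\theta$ and every coordinate $j$ of the state, there is $K_j>0$ such that*

$$\gamma_z(n)_{jj}\sim K_j\,\rho(n).$$

*Every coordinate then has the memory exponent of the input, and none is SRD.*

*(d) Suppose that $\sum_n\Delta(n)<\infty$. If $\sum_n|\gamma(n)|^r<\infty$ for an integer $r\ge1$, then the state is SRD if and only if $\sum_n\big|\sum_{k=1}^{r-1}G_k(n)\big|<\infty$. If $p=1$ and $\tau=\min\{k\ge1:m^{(k)}(\mu)\ne0\}$ is finite, then*

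$$\text{the state is SRD}\iff\sum_n|\gamma(n)|^\tau<\infty .$$

**Proof 1.8** (a) If $\gamma$ is summable, so is $\Delta$. Sum (9) with $r=1$.

(b) Regular variation gives $\rho(n+1)/\rho(n)\to1$, so $\Delta(n)=o(\rho(n))$. The uniform convergence theorem [20] gives $\rho(n+l)\le C\rho(n)$ for $|l|\le n/2$ and large $n$. These values of $l$ contribute $o(\rho(n))$ to the last sum in (9), and the contribution of the others is rapid. Apply (9) with $r=2$.

(c) The $j$-th diagonal entry of the limit in (b) is at least $\frac12(\partial_vm^j_\theta(\mu))^2$. We must therefore show that

$$\mathcal B=\{\theta\in\Theta:\ \partial_vm_\theta^j(\mu)=0\}$$

is null. This set is Borel, because the derivative is obtained by taking pointwise limits of functions continuous in $\theta$.

Let $\theta_s$ be obtained from $\theta$ by adding $sWv$ to $b$ and $sW^av$ to each $b^a$. The map $\theta\mapsto\theta_s$ is a shear and preserves Lebesgue measure. The network $\theta_s$ at offset $\mu$ has the same state process as the network $\theta$ at offset $\mu+sv$.

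By Lemma 1.2, Proposition 1.3 and Lemma 1.4, for almost every $\theta$ the function $s\mapsto\partial_vm^j_\theta(\mu+sv)$ is analytic and not identically zero. Hence $\{s:\theta_s\in\mathcal B\}$ is countable. Tonelli's theorem gives

$$\operatorname{Leb}(\mathcal B)=\int_0^1\operatorname{Leb}\{\theta:\theta_s\in\mathcal B\}\,ds=0 .$$

(d) The last two terms of (9) are summable, which proves the first criterion. For the second, take $r=\tau+1$ to obtain

$$\gamma_z(n)=\frac{m^{(\tau)}(\mu)\,m^{(\tau)}(\mu)^T}{\tau!}\,\gamma(n)^\tau+O\big(|\gamma(n)|^{\tau+1}\big)+\text{a summable sequence}.$$

The sequence $\gamma(n)$ converges because $\sum\Delta(n)<\infty$, and its limit is zero by (2). The matrix coefficient is nonzero, so the equivalence follows. ■

In regime (G), $x$ and $g$ have the same covariances at nonzero lags, so the theorem compares the state directly with the observed input. Part (a) reaches the conclusion of [1, Theorem 1.1] for these inputs without any spectral radius condition. If a GRU satisfies the assumption of [1] that $W$ is square and invertible, then Lemma 1.2 gives (a), (b) and (d) for *all* values of its remaining weights.

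## 2 FACTORIZED ARCHITECTURES

To lengthen memory, [1] splits the input coordinates into slices and runs a separate LSTM or GRU on each slice. The resulting block diagonal weights form a null set, so Lemma 1.2 does not cover them directly.

**Corollary 2.1** *Factorization preserves the exponent: Fix the block sizes and a Gaussian input as in regime (G). Parts (a), (b) and (d) of Theorem 1.1 hold for almost every factorized network. For almost every such network, each coordinate of a block that reads an LRD slice has the exponent of that slice.*

**Proof 2.1** Almost every choice of weights makes all blocks admissible. If Definition 1.3 holds with $\ell$, it holds with any larger length, by (1) and an increase of $L$. We may therefore use one length for all blocks. Given $g$, the blocks receive independent inputs, so the product of their minorizations makes the whole network admissible. The last claim is Theorem 1.1(c), applied to each block and its slice. ■

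Factorization can change the constants and the behavior at finite lags, which is compatible with the gains reported in [1]. Generically, it does not change the decay exponent.

## 3 EXAMPLES

Both examples use a one-unit GRU with $W=1$, $b=0$ and all gate parameters equal to zero:

$$h_t=\tfrac12h_{t-1}+\tfrac12\tanh\big(x_t+\tfrac U2h_{t-1}\big).$$

### 3.1 Vanishing gradients do not imply short memory

Take $U=1/2$, and let $g$ be long memory fractional Gaussian noise. Let $x_t\in\{-1,1\}$, with $\mu=0$ and

$$Q(y)(\{1\})=\tfrac12+\tfrac14\tanh y .$$

The inputs have modulus one, and their conditional variance given the earlier states is at least $3/4$. Both $W$ and $U$ have full rank, and $U$ has spectral radius $1/2$. The update is a $5/8$-contraction. It thus has a stationary solution, whose variance is constant and whose autocovariance is $\gamma_z$. The assumptions of [1, Theorem 1.1] hold, and so does regime (V).

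The update is increasing in both $h$ and $x$. Hence $P_y$ preserves increasing functions, and for increasing $\psi$,

$$\partial_yP_y\psi(h)=\tfrac14\tanh'(y)\,\big(\psi(\Phi_\theta(h,1))-\psi(\Phi_\theta(h,-1))\big)\ge0 .$$

All terms in (7) with $k=1$ are therefore nonnegative. The term at lag zero is bounded below by a positive constant independent of $T$, so $m'(0)>0$. Theorem 1.1(b) gives $\gamma_z(n)\sim m'(0)^2\gamma(n)$, which is not summable. The statement in [1] thus needs an assumption on the memory of the input.

### 3.2 Bounded inputs require a stability assumption

Take $U=20$ and independent uniform signs as inputs. The first step from zero gives $|h|=\frac12\tanh1>0.38$. If $h\ge0.38$, the next state is at least $0.19+\frac12\tanh2.8>0.38$, and the negative case is symmetric. The network keeps the sign of its first input forever. Its mean is zero by symmetry, so its covariance is at least $0.38^2$ at every lag.

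The stability assumption in regime (V) therefore cannot simply be removed. The same network is admissible by Lemma 1.2, and its state is SRD under every SRD input of regime (G).

## Conclusion

We have expressed the long lag autocovariance of a gated network through its mean response and the autocovariance of its input. For nondegenerate Gaussian inputs, almost every LSTM and GRU preserves both short memory and the exponent of long memory, regardless of its spectral radius.

The results are asymptotic, and the lags at which they take effect may be very large. Regime (G) concerns a single layer, the exceptional set in Theorem 1.1(c) may depend on the input law, and that part treats long memory at frequency zero. We do not address deep noncontractive stacks or inputs without a latent Gaussian structure.
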